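\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Serving many quantum receivers with one binary input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many receivers a binary-input broadcast channel can serve at once, each at nearly its own capacity.
The figure of merit is the gain $\max\sum_k R_k/C_k$, where $R_k$ is the rate of the private message for Receiver~$k$ and $C_k>0$ is that receiver's single-user capacity. Time sharing has gain one.
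With classical outputs the gain is at most two, for any number of receivers.
The same bound holds for the one-letter superposition and Marton regions with quantum outputs.
We show that quantum outputs nevertheless allow a gain arbitrarily close to the number $K$ of receivers.
The channels that do this have very small, unequal capacities.
We prove that small capacities are necessary: among channels with all $C_k\geq c$, where $c\leq e^{-e}$, the largest gain is $\min\{K,\log\log(1/c)\}$ up to universal constant factors.
The converse rests on one explicit mixture of pure-state channels, of capacity $O(C\log\log(1/C))$ as $C\to0$, that is completely less noisy than every binary-input classical-quantum channel of capacity at most $C$.
\end{abstract}

\section{Introduction}

How many listeners can a transmitter with only two signals serve at the same time, if each of them expects almost the rate that he would get alone?
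Time sharing serves one.
Superposition coding \cite{Cover} and Marton coding \cite{Marton} do better, and for classical receivers they can do much better when the input alphabet is large.
A binary alphabet leaves little room for either.
For two classical receivers, the inequality of Jog and Nair \cite{JN} and of Geng \textit{et al.}~\cite{GJNW} reduces Marton's sum rate on a binary input to that of randomized time division.

Savov and Wilde \cite{SW} proved that the superposition and Marton regions are achievable over classical-quantum (c-q) broadcast channels, with Holevo informations in place of mutual informations.
The formulas keep their classical shape, and even their cardinality bounds can be taken from the classical theory because the input is classical.
One might therefore expect a binary input to be as much of a bottleneck for quantum receivers as for classical ones.
We show that this is true of the formulas and false of the channel.

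Earlier work on quantum broadcast channels includes \cite{YHD,GSE,RSW,HM,Sen}; binary inputs are treated in \cite{HM}.
Beigi \cite{Beigi} studied when time sharing is exactly optimal for two classical receivers, and Huang \textit{et al.}~\cite{HLL} recently showed that Marton's region can be strictly smaller than the classical capacity region.
The closest precedent for our coding scheme is in wiretap coding.
There, repetition and parity preprocessing over a few letters beats the one-letter rate of binary-input channels with a pure-state output \cite{SRS,TBR,HS}.
Those gains are small, and \cite{TBR} asks how large such non-additivity can become.
We know of no earlier unbounded separation between quantum and classical receivers of a binary-input broadcast channel, and of no outer bound that determines the order of the largest gain over time sharing for such channels.

In this paper we determine that order.
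Section~\ref{sec:classical} sets the baseline by standard methods: classical receivers, and one-letter inner bounds for quantum receivers, have gain at most two (Theorem~\ref{thm:classical}).
In Section~\ref{sec:scheme} we construct binary-input channels on which $K$ quantum receivers simultaneously get any prescribed fraction below one of their capacities (Theorem~\ref{thm:scheme}).
One-letter inner bounds can thus miss the capacity region by a factor of order $K$, which is the largest possible order.
In Section~\ref{sec:universal} we construct a universal channel (Theorem~\ref{thm:universal}) and use it to show that the largest gain is of order $\min\{K,\log\log(1/c)\}$ when all capacities are at least $c$ (Theorem~\ref{thm:law}).
Section~\ref{sec:conclusion} lists open problems.

The universal channel is compared with other channels in the completely less noisy order of \cite{HRS}.
The idea of proving such a comparison through the means and variances of observables appears in work of Zhu and Wang \cite{ZW}; see also \cite{Hirche}.
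Our new step is a variance inequality (Lemma~\ref{lem:variance}) that holds for every binary-input channel.
It is expressed through hypothesis testing on the dual channel \cite{Renes}, and Frenkel's formula \cite{Frenkel} ties it to the capacity.

\section{Preliminaries}

\subsubsection{Notation}

Logarithms are natural and quantum systems are finite-dimensional.
We write $h$ for the binary entropy and set
\begin{equation}
\hat h(p)=p+p\log(1+1/p),\qquad \hat h(0)=0 .
\end{equation}
The function $\hat h$ is increasing, concave and subadditive on $[0,\infty)$, and $h\leq\hat h$ on $[0,1]$.
For a positive semi-definite operator $a$, put $a[y]=\langle y,ay\rangle$.
The parallel sum of positive definite operators is $a:b=(a^{-1}+b^{-1})^{-1}$. It is monotone in $a$ and $b$, and
\begin{equation}
(a:b)[y]=\min_{y'+y''=y}\big(a[y']+b[y'']\big). \label{eq:parallel}
\end{equation}

A binary-input c-q channel is a pair of states $\rho_0,\rho_1$.
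We always restrict the output space to the support of $\rho_0+\rho_1$.
Let $I(p)=I(X;B)$ when $\Pr\{X=1\}=p$. The capacity is $\max_pI(p)$ \cite{Holevo,SchW}.
We also allow a channel to be drawn at random, independently of the input and afresh at each use, and revealed to the receiver. Information quantities are then averages over the draw.

For $u>0$, let $\Psi_u$ be the channel whose outputs are pure qubit states with $\langle\psi_0|\psi_1\rangle=e^{-u/2}$.
Its capacity is $h((1-e^{-u/2})/2)$.
Using $\Psi_u$ and $\Psi_{u'}$ on the same input is the same, up to an isometry, as using $\Psi_{u+u'}$.

\subsubsection{Definitions and useful lemmas}

A channel with output $Q$ is \emph{completely less noisy} \cite{HRS} than a channel with output $B$ if
\begin{equation}
I(M;BF)\leq I(M;QF) \label{eq:cln}
\end{equation}
for every joint state of the input $X$, a classical variable $M$ and a quantum system $F$.
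We can then exchange the two channels in one position at a time, taking $F$ to be the other outputs. This gives
\begin{equation}
I(M;B^n|W)\leq I(M;Q^n|W) \label{eq:nletter}
\end{equation}
for all $n$ and all classical $M,W$ jointly distributed with $X^n$.

We use two formulas for the relative entropy. The first can be checked in the eigenbases of the two states.

\begin{lemma}[Lesniewski and Ruskai \cite{LR}] \label{lem:LR}
For positive definite states $\omega,\omega'$,
\begin{equation}
D(\omega\|\omega')=\int_0^\infty \sup_Z\Big\{2\operatorname{Re}\Tr Z^\dagger(\omega-\omega')-\Tr Z^\dagger\omega'Z-r\Tr Z^\dagger Z\omega\Big\}\frac{dr}{(1+r)^2},
\end{equation}
where $Z$ ranges over all operators.
\end{lemma}

\begin{lemma}[Frenkel \cite{Frenkel}, in the form of \cite{HT}] \label{lem:Frenkel}
For states $\omega,\omega'$,
\begin{equation}
D(\omega\|\omega')=\int_1^\infty\Big(\frac{\Tr(\omega-v\omega')_+}{v}+\frac{\Tr(\omega'-v\omega)_+}{v^2}\Big)\,dv .
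\end{equation}
\end{lemma}

\subsubsection{Information processing task}

A binary-input c-q broadcast channel $\cN$ maps $x\in\{0,1\}$ to a state $\rho_x^{B_1\cdots B_K}$.
The sender encodes independent uniform messages $M_1,\ldots,M_K$, of rates $R_1,\ldots,R_K$, into a codeword $X^n$.
Receiver~$k$ measures $B_k^n$ to estimate $M_k$. There is no feedback, cooperation or shared entanglement.
Rates are achievable if the average probability that some receiver errs can be made to vanish.
We write $C_k$ for the capacity of the marginal channel to Receiver~$k$, and assume throughout that $C_k>0$.

\begin{definition}
The gain of a set of rate tuples is the supremum of $\sum_kR_k/C_k$ over that set.
The gain $\gamma(\cN)$ of the channel is the gain of its capacity region.
\end{definition}

Clearly $1\leq\gamma(\cN)\leq K$.
Both of our converses use the next lemma, which extends the usual converse for erasure broadcast channels.

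\begin{lemma} \label{lem:outer}
Let $\cQ_\lambda$, with output $Q_\lambda$, be a family of binary-input channels of one of the following kinds.
\begin{itemize}
\item[(a)] For $0<\lambda\leq1$, $\cQ_\lambda$ delivers the output of a fixed channel with probability $\lambda$, and an erasure symbol otherwise.
\item[(b)] For $\lambda,\lambda'>0$, using $\cQ_\lambda$ and $\cQ_{\lambda'}$ on the same input is equivalent to using $\cQ_{\lambda+\lambda'}$.
\end{itemize}
Suppose that \eqref{eq:nletter} holds with $B=B_k$ and $Q=Q_{\lambda_k}$ for every $k$ in some set of receivers, and let $0<\lambda_*\leq\min_k\lambda_k$.
Then achievable rates satisfy
\begin{equation}
\sum_k \frac{R_k}{\lambda_k}\leq\frac{C(\cQ_{\lambda_*})}{\lambda_*},
\end{equation}
where the sum runs over that set and $C(\cdot)$ denotes capacity.
\end{lemma}

\begin{IEEEproof}
Let $W$ be classical and $\Phi(\lambda)=I(X^n;Q_\lambda^n|W)$, with $\Phi(0)=0$.
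If outputs $O,O'$ are independent given $X^n$, then $I(X^n;O|O'W)=H(O|O'W)-H(O|X^n)$.
By strong subadditivity, this does not increase when further such outputs are added to $O'$.
In case (a), the information is therefore a submodular function of the set of unerased positions, so its average $\Phi$ is concave.
In case (b), $\Phi$ is nondecreasing and $\Phi(\lambda+\lambda')-\Phi(\lambda)$ is nonincreasing in $\lambda$, so $\Phi$ is again concave.
In both cases $\Phi(\lambda)/\lambda$ is nonincreasing.

Number the receivers in the set as $1,\ldots,K'$, with $\lambda_1\geq\cdots\geq\lambda_{K'}$.
Let $\Phi_k$ be the above function for $W_k=(M_{k+1},\ldots,M_{K'})$.
Fano's inequality, the independence of the messages and \eqref{eq:nletter} give
\begin{equation}
nR_k-o(n)\leq I(M_k;B_k^n|W_k)\leq I(M_k;Q_{\lambda_k}^n|W_k)=\Phi_k(\lambda_k)-\Phi_{k-1}(\lambda_k).
\end{equation}
Divide by $\lambda_k$ and sum over $k$.
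Since $\Phi_0\geq0$ and $\Phi_k(\lambda_k)/\lambda_k\leq\Phi_k(\lambda_{k+1})/\lambda_{k+1}$, the right-hand sides add up to at most
$\Phi_{K'}(\lambda_{K'})/\lambda_{K'}\leq\Phi_{K'}(\lambda_*)/\lambda_*\leq nC(\cQ_{\lambda_*})/\lambda_*$.
\end{IEEEproof}

\section{Classical receivers and one-letter inner bounds} \label{sec:classical}

By a \emph{one-letter inner bound} we mean a formula for an achievable region, valid for all binary-input c-q broadcast channels with a given number of receivers, of the following form.
It is the closed convex hull of a union over joint distributions of $X$ and classical auxiliary variables.
Each member of the union is defined by linear inequalities, possibly involving auxiliary rates.
The channel enters only through terms $I(U;B_k|W)$ with classical $U,W$, which occur with nonnegative coefficients on the larger side.
The two regions of \cite{SW} have this form, and so does the region of Lemma~\ref{lem:layers} below when it is applied to single channel uses.

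\begin{theorem}[Baseline] \label{thm:classical}
Let $\cN$ be a binary-input c-q broadcast channel with any number of receivers.
\begin{enumerate}
\item If $\rho_0^{B_k}$ and $\rho_1^{B_k}$ commute for every $k$, then $\gamma(\cN)\leq2$.
\item For arbitrary output states, every one-letter inner bound has gain at most two.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We compare each receiver with an erasure channel, as is usual for strong data processing inequalities \cite{PW}.

\textbf{Contraction.} Consider one receiver, with capacity $C$.
Put $\rho_{(p)}=(1-p)\rho_0+p\rho_1$, $\Delta=\rho_1-\rho_0$ and $J(p)=-I''(p)$. Then
\begin{equation}
J(p)=\int_0^\infty\sup_Z\Big\{2\operatorname{Re}\Tr Z^\dagger\Delta-\Tr Z^\dagger\rho_{(p)}Z-r\Tr Z^\dagger Z\rho_{(p)}\Big\}\frac{dr}{1+r},
\end{equation}
since both sides equal $\sum_{i,j}|\Delta_{ij}|^2(\log\mu_i-\log\mu_j)/(\mu_i-\mu_j)$ in an eigenbasis of $\rho_{(p)}$ with eigenvalues $\mu_i$.
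This expression is nonincreasing and homogeneous of degree $-1$ in $\rho_{(p)}$.
Hence $pJ(p)$ is nondecreasing and $(1-p)J(p)$ is nonincreasing.
For $p\leq1/2$ we get
\begin{align}
2C\geq2I(1/2)&=\int_0^1\min\{q,1-q\}J(q)\,dq\\
&\geq p(1-p)J(p)\Big[\frac{-p-\log(1-p)}{p}+\frac{\log2-p}{1-p}\Big].
\end{align}
The bracket is at least $\log 2+p/2+p^2/3-p(1-\log2)/(1-p)$.
This is at least $\log2$, because $(1-p)(1/2+p/3)\geq1/3>1-\log2$.
The case $p\geq1/2$ is symmetric.
So $(2C/\log2)\,h-I$ is concave. Together with data processing, this gives
\begin{equation}
I(U;B|W)\leq\lambda\, I(U;X|W),\qquad\lambda=\min\{1,2C/\log2\}, \label{eq:contraction}
\end{equation}
for all classical $U,W$.
The right-hand side is the information through the channel that delivers $X$ with probability $\lambda$ and erases it otherwise.

\textbf{Commuting outputs.} Here the outputs in the other positions are classical and can be included in $W$.
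So \eqref{eq:contraction} implies \eqref{eq:nletter} for the erasure channel.
Lemma~\ref{lem:outer}(a) gives $\sum_kR_k/\lambda_k\leq\log2$, and therefore $\sum_kR_k/C_k\leq2$.

\textbf{One-letter bounds.} By \eqref{eq:contraction}, the region that the formula assigns to $\cN$ lies inside the region that it assigns to the erasure broadcast channel with parameters $\lambda_k$.
That region is achievable for the erasure channel, so it too satisfies $\sum_kR_k/\lambda_k\leq\log2$.
\end{IEEEproof}

\section{Nested repetition coding scheme} \label{sec:scheme}

A pair of pure states with overlap $1-2\eps$ carries about $\eps\log(1/\eps)$ nats.
If the same symbol is sent $\ell$ times, the information per use falls to about $\eps\log(1/(\ell\eps))$.
So a signal that is constant over very long blocks uses up little of such a receiver's capacity.
On the other hand, a receiver who rarely sees two symbols of the same block loses almost nothing by the repetition.
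We nest these two effects.

\begin{theorem}[All receivers near capacity] \label{thm:scheme}
For all integers $K\geq1$ and $d\geq10$, there is a binary-input c-q broadcast channel with $K$ three-dimensional outputs and capacities
$C_1>\cdots>C_K\geq\exp(-d^K)$, in geometric progression, for which the rates
\begin{equation}
R_k=(1-4/d)\,C_k,\qquad k=1,\ldots,K,
\end{equation}
are simultaneously achievable. In particular, its gain is at least $(1-4/d)K$.
\end{theorem}

We need superposition coding with $K$ layers.
For $K=2$ this is \cite[Theorem~1]{SW}, and the proof there extends by repeating its projector trick.

\begin{lemma} \label{lem:layers}
Consider a c-q broadcast channel with any finite input alphabet.
Let $V_K\to\cdots\to V_1$ be a Markov chain of finite random variables, where $V_1$ is the channel input, and let $V_{K+1}$ be constant.
Rates are achievable if
\begin{equation}
R_k+\cdots+R_l<I(V_k;B_k|V_{l+1})\qquad\text{for all }1\leq k\leq l\leq K. \label{eq:layers}
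\end{equation}
\end{lemma}

\begin{IEEEproof}
\textbf{Codebook generation.} For $j=K,\ldots,1$, draw the sequences $V_j^n(m_j,\ldots,m_K)$ independently, letter by letter, conditionally on $V_{j+1}^n(m_{j+1},\ldots,m_K)$.
The sender transmits $V_1^n(m_1,\ldots,m_K)$.

\textbf{POVM construction.} Fix $k$ and a tuple $(m_k,\ldots,m_K)$.
For $k\leq j\leq K+1$, let $\sigma_j$ be the expected state of $B_k^n$ given the corresponding sequence $V_j^n$.
Let $\Pi_j$ be the spectral projector of $\sigma_j$ onto the eigenvalues between $e^{-n(H(B_k|V_j)+\delta)}$ and $e^{-n(H(B_k|V_j)-\delta)}$.
By the law of large numbers, $\EE\Tr\Pi_j\sigma_j\to1$.
Receiver~$k$ uses the square-root measurement built from the operators
\begin{equation}
\Pi'_{m_k,\ldots,m_K}=\Pi_{K+1}\cdots\Pi_{k+1}\,\Pi_k\,\Pi_{k+1}\cdots\Pi_{K+1}.
\end{equation}

\textbf{Error analysis.} Averaging over the layers below $k$ turns the received state into $\sigma_k$.
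By the Hayashi--Nagaoka inequality \cite{HN}, the error probability is at most twice $1-\Tr\Pi'\sigma_k$ for the true tuple, plus four times the sum of $\Tr\Pi'\sigma_k$ over the operators of the wrong tuples.
We have $\EE\Tr\Pi_j\sigma_k=\EE\Tr\Pi_j\sigma_j\to1$, so the gentle operator lemma \cite{Winter} gives $\EE\|\Pi_j\sigma_k\Pi_j-\sigma_k\|_1\to0$.
Removing the projectors one at a time shows that the first term vanishes.

Take a wrong tuple whose highest wrong index is $l$.
Given the common sequences $V_{l+1}^n,\ldots,V_K^n$, its lower sequences are independent of the received state.
For this tuple use $\Pi_k\leq e^{n(H(B_k|V_k)+\delta)}\sigma_k$.
Then average over $V_k^n,\ldots,V_l^n$ in turn, using $\EE[\sigma_j|V_{j+1}^n]=\sigma_{j+1}$ and $\Pi_j\sigma_j\Pi_j\leq\sigma_j$.
Finally use $\Pi_{l+1}\sigma_{l+1}\Pi_{l+1}\leq e^{-n(H(B_k|V_{l+1})-\delta)}\mathbf 1$.
This shows that the conditional expectation of $\Pi'$ is at most $e^{-n(I(V_k;B_k|V_{l+1})-2\delta)}\mathbf 1$.
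There are at most $e^{n(R_k+\cdots+R_l)}$ such tuples, so the second term vanishes for small $\delta$.
A union bound over the receivers completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scheme}]
\textbf{The channel.} Put $w_k=d^k$ and $\eps_k=e^{-w_k}$, so that $\eps_kw_k\leq h(\eps_k)\leq2\eps_kw_k$.
With probability $\tau_k$, Receiver~$k$ gets the qubit state
\begin{equation}
\sqrt{1-\eps_k}\,|0\rangle+(-1)^x\sqrt{\eps_k}\,|1\rangle ,
\end{equation}
and otherwise he gets an orthogonal erasure state. Thus $C_k=\tau_kh(\eps_k)$.
Fix any $0<C_K\leq h(\eps_K)/d$ and choose the $\tau_k$ so that $C_{k-1}=dC_k$.
The largest allowed choice has $C_K\geq\eps_K=\exp(-d^K)$.
We have $\tau_K\leq1/d$ and
\begin{equation}
\frac{\tau_{k-1}}{\tau_k}=\frac{d\,h(\eps_k)}{h(\eps_{k-1})}\leq2d^2e^{-(d-1)w_{k-1}}<1 . \label{eq:ratio}
\end{equation}
Let $L_k$ be the largest power of two that does not exceed $1/(d\tau_k)$.
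By \eqref{eq:ratio}, $L_k$ divides $L_{k-1}$.

\textbf{The layers.} We treat $L=L_1$ channel uses as one letter.
Let $\mathcal S_k\subseteq\mathbb F_2^L$ be the subspace of words that are constant on each consecutive block of length $L_k$, and let $\mathcal S_0=\{0\}$.
Then $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots\subseteq\mathcal S_K$.
Take $X^L$ uniform on $\mathcal S_K$ and let $V_k$ be the coset $X^L+\mathcal S_{k-1}$.
These variables form a chain as in Lemma~\ref{lem:layers}.

Given $V_{l+1}$, the blocks of length $L_l$ are independent, and each is uniform on two complementary words.
If $N$ positions of a block are unerased, the two possible states have overlap $(1-2\eps_k)^N$.
Hence $I(X^L;B_k^L|V_{l+1})=L\,\iota_k(L_l)$ for $1\leq l\leq K$, where
\begin{equation}
\iota_k(\ell)=\frac1\ell\,\EE\,h\Big(\frac{1-(1-2\eps_k)^N}{2}\Big),\qquad N\sim\operatorname{Binomial}(\ell,\tau_k).
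\end{equation}
For $l\geq k$, the Markov property gives
\begin{equation}
I(V_k;B_k^L|V_{l+1})\geq I(V_k;B_k^L|V_{k+1})=L\big(\iota_k(L_k)-\iota_k(L_{k-1})\big), \label{eq:difference}
\end{equation}
where the subtracted term is absent for $k=1$.

\textbf{Rate analysis.} Keeping only the event $N=1$ gives
\begin{equation}
\iota_k(L_k)\geq\tau_k(1-\tau_k)^{L_k-1}h(\eps_k)\geq(1-1/d)\,C_k .
\end{equation}
Now let $k\geq2$ and $z=L_{k-1}\tau_k\eps_k$. Since $L_{k-1}>1/(2d\tau_{k-1})$,
\begin{equation}
\frac1z\leq\frac{2d\,\tau_{k-1}}{\tau_k\eps_k}=\frac{2d^2\,h(\eps_k)}{\eps_k\,h(\eps_{k-1})}\leq4d^3e^{w_{k-1}} .
\end{equation}
We have $(1-(1-2\eps_k)^N)/2\leq N\eps_k$, so Jensen's inequality gives
\begin{equation}
\iota_k(L_{k-1})\leq\frac{\hat h(z)}{L_{k-1}}\leq\tau_k\eps_k\big(1+\log(5d^3)+w_{k-1}\big)\leq2\tau_k\eps_kw_{k-1}\leq\frac{2C_k}{d}.
\end{equation}
Here we used $1+\log(5d^3)\leq d\leq w_{k-1}$, which holds for $d\geq10$.
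So \eqref{eq:difference} is at least $L(1-3/d)C_k$.
For the stated rates,
\begin{equation}
R_k+\cdots+R_K<\frac{1-4/d}{1-1/d}\,C_k\leq(1-3/d)\,C_k .
\end{equation}
Thus the rates $LR_k$ per letter satisfy \eqref{eq:layers}.
\end{IEEEproof}

\begin{remark}
This channel has an optical realization.
Receiver~$k$ gets one of the coherent states $|\pm\alpha_k\rangle$, with $e^{-2|\alpha_k|^2}=1-2\eps_k$, over a link that is open with probability $\tau_k$, and he knows when it is open.
Suppose that each receiver applies a fixed measurement to every pulse separately.
By Theorem~\ref{thm:classical}, the gain relative to the capacities of the measured links is then at most two.
\end{remark}

\section{Universal channel outer bound} \label{sec:universal}

The capacities in Theorem~\ref{thm:scheme} are doubly exponentially small in $K$. We now show that this cannot be avoided.
Erasure channels no longer serve for the comparison, and we replace them with a mixture of pure-state channels over many scales.

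Let $t_j=\exp(1-2^j)$ for $j\geq0$. For $\lambda>0$, let
\begin{equation}
Y_\lambda=\sum_{j\geq1}t_jN_j,\qquad N_j\text{ independent Poisson with mean }\nu_j=\lambda2^{-j}/t_j .
\end{equation}
Then $\EE Y_\lambda=\lambda$, and $Y_\lambda>0$ almost surely.
Let $\cP_\lambda$ be the channel that draws $Y_\lambda$, reveals it to the receiver, and applies $\Psi_{Y_\lambda}$.
This family is of kind (b) in Lemma~\ref{lem:outer}, because independent Poisson variables add.

\begin{theorem}[Universal channel] \label{thm:universal}
\leavevmode
\begin{enumerate}
\item Let $0<C\leq1/4$ and $\lambda=10^4C$. Then $\cP_\lambda$ is completely less noisy than every binary-input c-q channel of capacity at most $C$, whatever its output dimension.
\item For $0<\lambda\leq e^{-e}$, the capacity of $\cP_\lambda$ is at most $8\lambda\log\log(1/\lambda)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Largest gain] \label{thm:law}
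Let $K\geq1$ and $0<c\leq e^{-e}$.
Let $\gamma^*(K,c)$ be the supremum of $\gamma(\cN)$ over all binary-input c-q broadcast channels with $K$ receivers and $C_k\geq c$ for every $k$. Then
\begin{equation}
\tfrac18\min\{K,\log\log(1/c)\}\leq\gamma^*(K,c)\leq\min\{K,\,10^5\log\log(1/c)\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
Write $v=\log\log(1/c)\geq1$.
All messages are carried by $n$ bits, so the total rate is at most $\log2$.
The receivers with $C_k>1/4$ therefore contribute at most $4\log2$ to the gain.
For the others, apply Theorem~\ref{thm:universal} and Lemma~\ref{lem:outer}(b) with $\lambda_k=10^4C_k$ and $\lambda_*=c$.
They contribute at most $8\cdot10^4\,v$. This proves the upper bound.

If $v\leq8$, the lower bound follows from $\gamma\geq1$.
Otherwise apply Theorem~\ref{thm:scheme} with $d=10$ and $K'=\min\{K,\lfloor v/\log10\rfloor\}\geq\min\{K,v\}/4$ receivers.
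Add $K-K'$ noiseless receivers and send nothing to them.
All capacities are at least $c$, and the gain is at least $0.6K'$.
\end{IEEEproof}

The second part of Theorem~\ref{thm:universal} is proved in Appendix~\ref{app:poisson}.
The rest of this section proves the first part. Fix a channel $\rho_0,\rho_1$ of capacity at most $C$.
We may assume that $\rho_0\neq\rho_1$. Put $A_x=\sqrt{\rho_x}$.

\textbf{Reduction to variances.}
Let $\sigma_x,\sigma'_x$ be positive definite operators on $F$ with $\sum_x\Tr\sigma_x=\sum_x\Tr\sigma'_x=1$.
We will show that
\begin{equation}
D\Big(\sum_x\rho_x\otimes\sigma_x\Big\|\sum_x\rho_x\otimes\sigma'_x\Big) \label{eq:goal}
\end{equation}
is at most the expectation of the same quantity for $\Psi_{Y_\lambda}$.
Since $I(M;BF)$ is an average of such relative entropies, \eqref{eq:cln} then follows, first for positive definite conditional states and in general by continuity.

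Apply Lemma~\ref{lem:LR} to \eqref{eq:goal} and fix $r>0$.
Let $\cK$ be the space of operators on $F$, with the Hilbert--Schmidt inner product.
On $\cK$, let $a_x$ be left multiplication by $\sigma'_x$, and let $b_x$ be $r$ times right multiplication by $\sigma_x$.
Both are positive definite. Put $c_x=a_x+b_x$ and $\delta_x=\sigma_x-\sigma'_x\in\cK$.

We view $Z$ as an element of $\mathcal L(B)\otimes\cK$. From now on, traces and products with operators on $B$ refer to the first factor.
Write $\|Z\|_a^2=\langle Z,(\mathrm{id}\otimes a)Z\rangle$, and define
\begin{gather}
z_x=\Tr\rho_xZ\in\cK,\qquad P_x=A_x(Z-\mathbf 1\otimes z_x),\qquad Q_x=(Z-\mathbf 1\otimes z_x)A_x,\\
\Var(Z)=\sum_x\big(\|P_x\|_{a_x}^2+\|Q_x\|_{b_x}^2\big).
\end{gather}
Since $\Tr A_xP_x=\Tr A_xQ_x=0$, the expression in braces in Lemma~\ref{lem:LR} equals
\begin{equation}
\sum_x\big(2\operatorname{Re}\langle z_x,\delta_x\rangle-c_x[z_x]\big)-\Var(Z). \label{eq:split}
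\end{equation}
Define a positive semi-definite operator $\Sigma$ on $\cK$ by
\begin{equation}
\Sigma[y]=\min\{\Var(Z):z_0-z_1=y\}.
\end{equation}
This is a finite quadratic form, because $\rho_0\neq\rho_1$ makes the linear map $Z\mapsto z_0-z_1$ surjective.
Also define
\begin{equation}
\Gamma=c_0:c_1,\qquad\Lambda=(a_0:b_1)+(a_1:b_0).
\end{equation}
By \eqref{eq:parallel}, $0<\Lambda\leq\Gamma$.
Adding $\mathbf 1\otimes z$ to $Z$ shifts both means by $z$ and does not change the variance.
Completing the square and using \eqref{eq:parallel}, we find that the supremum of \eqref{eq:split} is
\begin{equation}
\sum_xc_x^{-1}[\delta_x]-\min_y\big(\Gamma[y_0-y]+\Sigma[y]\big),\qquad y_0=c_0^{-1}\delta_0-c_1^{-1}\delta_1 . \label{eq:value}
\end{equation}
The channel enters \eqref{eq:value} only through $\Sigma$.

\textbf{Pure states.}
For $\Psi_u$, write $\theta=e^{-u/2}$. The four vectors $Z_{xx'}=\langle\psi_x|Z|\psi_{x'}\rangle\in\cK$ can be chosen freely, and $z_x=Z_{xx}$.
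For $x'\neq x$,
\begin{equation}
\|P_x\|^2_{a_x}=\frac{a_x[Z_{xx'}-\theta z_x]}{1-\theta^2},\qquad
\|Q_{x'}\|^2_{b_{x'}}=\frac{b_{x'}[Z_{xx'}-\theta z_{x'}]}{1-\theta^2}.
\end{equation}
Minimizing over $Z_{01}$ and $Z_{10}$ shows that the variance operator of $\Psi_u$ is $\Lambda/(e^u-1)\leq\Lambda/u$.
In view of \eqref{eq:value}, it suffices to prove that the variance operator $\Sigma$ of our channel is positive definite and satisfies
\begin{equation}
\Gamma:\Sigma\;\geq\;\EE\big[\Gamma:(\Lambda/Y_\lambda)\big]. \label{eq:target}
\end{equation}

\textbf{The dual channel.}
Consider the two states
\begin{equation}
G=\frac12\begin{pmatrix}A_0A_0&A_0A_1\\A_1A_0&A_1A_1\end{pmatrix},\qquad
G'=\frac12\begin{pmatrix}A_0A_0&-A_0A_1\\-A_1A_0&A_1A_1\end{pmatrix},
\end{equation}
which are the outputs of the dual channel \cite{Renes}. For $0\leq t\leq1$, let
\begin{equation}
\beta(t)=\min_{0\leq T\leq\mathbf 1}\big(\Tr TG+t\Tr(\mathbf 1-T)G'\big)=t-\Tr(tG'-G)_+ .
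\end{equation}
A channel of small capacity has a dual whose outputs are easy to distinguish. Appendix~\ref{app:dual} proves the following form of this fact.

\begin{lemma} \label{lem:dual}
We have $\beta(t)\leq2C$ for $0\leq t\leq1$, and $\sum_{j\geq0}2^j\beta(t_j)\leq6C$.
\end{lemma}

The next lemma turns a good test on the dual channel into a lower bound on all variances.

\begin{lemma}[Variance inequality] \label{lem:variance}
If $0<t\leq1$ and $\beta(t)\leq t/2$, then $\Lambda:(t\Gamma)\leq48\,\beta(t)\,\Sigma$.
\end{lemma}

\begin{IEEEproof}
Fix $Z$ and put $y=z_0-z_1$. The definitions give
\begin{equation}
P_xA_x=A_xQ_x,\qquad A_0Q_1-P_0A_1=A_0A_1\otimes y,\qquad P_1A_0-A_1Q_0=A_1A_0\otimes y. \label{eq:identities}
\end{equation}
We will use the Cauchy--Schwarz inequality in the form $a[\Tr fP]\leq\|f\|_2^2\,\|P\|_a^2$, for an operator $f$ on $B$.

Let $T$ be the projector onto the positive part of $tG'-G$, with blocks $T_{xx'}$.
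Put $p=\Tr TG$ and $q=\Tr(\mathbf 1-T)G'$. Then $p+tq=\beta(t)$ and $p+q\leq\beta(t)/t$.
Since $T$ commutes with $tG'-G$, the trace of the upper left block of their commutator gives $\Tr T_{10}A_0A_1=\Tr T_{01}A_1A_0$. Hence
\begin{equation}
\kappa:=-2\Tr T_{10}A_0A_1=-2\Tr T_{01}A_1A_0=\Tr T(G'-G)=1-p-q\geq\tfrac12 . \label{eq:kappa}
\end{equation}

Define $f_x=A_0T_{0x}+A_1T_{1x}$ and $g_x=A_x(\mathbf 1-2T_{xx})$.
Let $\mathbf A=(A_0\ \,A_1)$, so that $G=\mathbf A^\dagger\mathbf A/2$, and let $\mathbf S=\operatorname{diag}(\mathbf 1,-\mathbf 1)$, so that $G'=\mathbf SG\mathbf S$. Then
\begin{equation}
\mathbf AT=(f_0\ \ f_1),\qquad\mathbf A\mathbf S(\mathbf 1-T)\mathbf S=(f_0+g_0\ \ \ f_1+g_1).
\end{equation}
These rows have squared Hilbert--Schmidt norms $2p$ and $2q$. Therefore
\begin{equation}
\|f_x\|_2^2\leq2p,\qquad\|g_x\|_2^2\leq4(p+q).
\end{equation}

By \eqref{eq:identities} and $\Tr P_xA_x=0$, we can define
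\begin{equation}
\alpha_x:=\Tr g_xP_x=\Tr g_x^\dagger Q_x=-2\Tr T_{xx}P_xA_x .
\end{equation}
The first expression bounds $a_x[\alpha_x]$ and the second bounds $b_x[\alpha_x]$. Thus
\begin{equation}
\Gamma[\alpha_0-\alpha_1]\leq c_0[\alpha_0]+c_1[\alpha_1]\leq4(p+q)\Var(Z). \label{eq:alpha}
\end{equation}

Let $\xi=\kappa y-(\alpha_0-\alpha_1)$. Expanding $f_x$ gives
\begin{align}
\Tr f_0P_0-\Tr f_1^\dagger Q_1&=-\tfrac12(\alpha_0-\alpha_1)+\Tr T_{10}(P_0A_1-A_0Q_1),\\
\Tr f_0^\dagger Q_0-\Tr f_1P_1&=-\tfrac12(\alpha_0-\alpha_1)+\Tr T_{01}(A_1Q_0-P_1A_0).
\end{align}
By \eqref{eq:identities} and \eqref{eq:kappa}, both right-hand sides equal $\xi/2$.
The first equation and \eqref{eq:parallel} give $(a_0:b_1)[\xi]\leq8p(\|P_0\|_{a_0}^2+\|Q_1\|_{b_1}^2)$.
The second gives $(a_1:b_0)[\xi]\leq8p(\|P_1\|_{a_1}^2+\|Q_0\|_{b_0}^2)$.
So $\Lambda[\xi]\leq8p\Var(Z)$. Combining this with \eqref{eq:alpha},
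\begin{equation}
\kappa^2\big(\Lambda:(t\Gamma)\big)[y]\leq\Lambda[\xi]+t\,\Gamma[\alpha_0-\alpha_1]\leq12\beta(t)\Var(Z).
\end{equation}
Now use $\kappa\geq1/2$ and minimize over $Z$.
\end{IEEEproof}

\textbf{Combining the scales.}
Let $j_*$ be the largest $j$ with $t_j\geq4C$. It exists because $t_0=1$.
By Lemma~\ref{lem:dual}, Lemma~\ref{lem:variance} applies at $t_j$ for every $j\leq j_*$. In particular $\Sigma$ is positive definite. Put
\begin{equation}
S=\Gamma^{-1/2}\Lambda\Gamma^{-1/2},\qquad\Theta=\Gamma^{1/2}\Sigma^{-1}\Gamma^{1/2}.
\end{equation}
Then $0<S\leq\mathbf 1$, and inverting the inequality of Lemma~\ref{lem:variance} gives
\begin{equation}
\Theta\leq48\beta(t_j)\big(S^{-1}+t_j^{-1}\mathbf 1\big),\qquad0\leq j\leq j_* .
\end{equation}
For $s\in(0,1]$, let $j(s)$ be the largest $j\leq j_*$ with $s\leq t_j$.
Let $E_j$ be the spectral projector of $S$ onto the eigenvalues $s$ with $j(s)=j$.
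Then $\Theta[E_jy]\leq96\beta(t_j)\,S^{-1}[E_jy]$ for every $y$.
The triangle inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:dual} give
\begin{equation}
\Theta[y]\leq\Big(\sum_j\Theta[E_jy]^{1/2}\Big)^2
\leq96\Big(\sum_j2^j\beta(t_j)\Big)\sum_j2^{-j}S^{-1}[E_jy]
\leq\sum_j\eta_j\,S^{-1}[E_jy],
\end{equation}
where $\eta_j=576\,C\,2^{-j}$. Consequently
\begin{equation}
\Gamma^{-1/2}(\Gamma:\Sigma)\Gamma^{-1/2}=(\mathbf 1+\Theta)^{-1}\geq\sum_jS(S+\eta_j)^{-1}E_j .
\end{equation}
The same congruence takes $\Gamma:(\Lambda/u)$ to $S(S+u)^{-1}$.
So \eqref{eq:target} follows from the scalar inequality
\begin{equation}
\EE\,\frac1{s+Y_\lambda}\leq\frac1{s+\eta_{j(s)}},\qquad0<s\leq1, \label{eq:scalar}
\end{equation}
which is verified in Appendix~\ref{app:poisson}. This proves the first part of Theorem~\ref{thm:universal}.

\begin{remark}
The factor $\log\log(1/C)$ in Theorem~\ref{thm:universal} is necessary.
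Let $C\leq e^{-100}$, and let $\cQ$ be completely less noisy than all binary-input channels of capacity at most $C$.
Take $d=10$ and $K=\lfloor\log_{10}\log(1/C)\rfloor\geq2$, so that $C\leq h(\eps_K)$.
Use the construction of Section~\ref{sec:scheme} with $C_k=\lambda_kC$ and $\lambda_k=10^{1-k}$.
Receiver~$k$ then sees a channel of capacity $C$ whose output survives a further erasure with probability $\lambda_k$.
The order \eqref{eq:cln} is preserved when both channels are erased with the same probability.
Lemma~\ref{lem:outer}(a) therefore gives $C(\cQ)\geq\sum_kR_k/\lambda_k=0.6\,KC$.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

A binary input limits classical receivers to twice the time-sharing region, but it can serve any number of quantum receivers at nearly full rate.
The one-letter superposition and Marton regions do not see this effect.
When all capacities are at least $c$, the largest gain is of order $\min\{K,\log\log(1/c)\}$. We have not tried to optimize the constants.

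Two questions remain.
First, our scheme needs receivers of different strengths, and its sum rate is below the largest single-user capacity.
For receivers of equal capacity $C\leq e^{-e}$, Theorem~\ref{thm:law} bounds the sum capacity by $O(C\log\log(1/C))$, and we do not know whether $O(C)$ is true.
Second, Lemma~\ref{lem:variance} uses the dual of a binary-input channel.
An analogue for larger alphabets would show how the gain depends on the size of the signal constellation.

\appendices

\section{Testing the dual channel} \label{app:dual}

We prove Lemma~\ref{lem:dual}.
The state $G=\mathbf A^\dagger\mathbf A/2$ has the same nonzero eigenvalues as $\mathbf A\mathbf A^\dagger/2=(\rho_0+\rho_1)/2$.
The state $\bar G=(G+G')/2$ is the block-diagonal part $\operatorname{diag}(\rho_0,\rho_1)/2$ of $G$. Hence
\begin{equation}
D(G\|\bar G)=H(\bar G)-H(G)=\log2-I(1/2).
\end{equation}
Apply Lemma~\ref{lem:Frenkel} to this relative entropy.
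Conjugation by $\mathbf S$ exchanges $G$ and $G'$, so $\Tr(tG-G')_+=\Tr(tG'-G)_+=t-\beta(t)$.

The first integrand vanishes for $v\geq2$. For $v\leq2$, substitute $t=2/v-1$, so that $G-v\bar G=(v/2)(tG-G')$.
In the second integrand, substitute $t=1/(2v-1)$, so that $\bar G-vG=(tG'-G)/(2t)$. We obtain
\begin{equation}
D(G\|\bar G)=\int_0^1\frac{t-\beta(t)}{(1+t)^2}\,dt+\int_0^1\frac{t-\beta(t)}{t(1+t)^2}\,dt=\log2-\int_0^1\frac{\beta(t)}{t(1+t)}\,dt .
\end{equation}
Therefore
\begin{equation}
\int_0^1\frac{\beta(t)}{t(1+t)}\,dt=I(1/2)\leq C. \label{eq:integral}
\end{equation}

The function $\beta$ is nondecreasing and concave, with $\beta(0)=0$.
So $\beta(t)\geq t\beta(1)$, and \eqref{eq:integral} gives $\beta(1)\leq C/\log2\leq2C$.
For $j\geq1$ we have $\log(t_{j-1}/t_j)=2^{j-1}$, so the interval $[t_j,t_{j-1}]$ contributes at least $2^{j-2}\beta(t_j)$ to \eqref{eq:integral}.
Thus $\sum_{j\geq1}2^j\beta(t_j)\leq4C$. Adding the term $j=0$ completes the proof.

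\section{Poisson estimates} \label{app:poisson}

\textbf{Proof of \eqref{eq:scalar}.} Here $\lambda=10^4C$. Write $Y=Y_\lambda$ and $j=j(s)$.

Suppose first that $s>t_{j+1}$. Put $t=t_{j+1}$, $N=N_{j+1}$ and $\mu=t\nu_{j+1}=\lambda2^{-j-1}\geq2\eta_j$.
The Poisson identity $\EE[N\phi(N)]=\nu_{j+1}\EE[\phi(N+1)]$ and Jensen's inequality give
\begin{equation}
\EE\,\frac{Y}{s+Y}\geq\EE\,\frac{tN}{s+tN}=\EE\,\frac{\mu}{s+t+tN}\geq\frac{\mu}{2s+\mu}\geq\frac{\eta_j}{s+\eta_j}.
\end{equation}
This is equivalent to \eqref{eq:scalar}.

The only other case is $j=j_*$.
For $i\geq j_*+2$ we have $t_i=t_{i-1}e^{-2^{i-1}}$ and $t_{i-1}<4C$. Hence $\nu_i\geq2500\,e^{2^{i-1}}2^{-i}\geq2500$.
By Chebyshev's inequality, the independent events $N_i<\nu_i/2$ each have probability at most $1/4$.
So the first $i\geq j_*+2$ with $N_i\geq\nu_i/2$ equals $j_*+2+l$ with probability at most $4^{-l}$, and in that case $Y\geq\lambda2^{-j_*-3-l}$.
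Summing over $l\geq0$,
\begin{equation}
\EE\,Y^{-1}\leq2^{j_*+4}/\lambda\leq1/\eta_{j_*}.
\end{equation}
Since $1/(s+Y)$ is an increasing concave function of $Y^{-1}$, Jensen's inequality gives \eqref{eq:scalar}.

\textbf{Capacity of $\cP_\lambda$.}
Let $\lambda\leq e^{-e}$ and $i=\lceil\log_2\log(1/\lambda)\rceil$.
The capacity of $\Psi_u$ is at most $\hat h(u)$.
Use subadditivity for the scales $j\leq i$, and Jensen's inequality for the remaining sum, whose mean is $\lambda2^{-i}$. This gives
\begin{equation}
C(\cP_\lambda)\leq\EE\,\hat h(Y_\lambda)\leq\sum_{j=1}^{i}\nu_j\hat h(t_j)+\hat h(\lambda2^{-i}).
\end{equation}
Each term of the sum is at most $\lambda2^{-j}(2^j+\log2)\leq2\lambda$.
The last term is at most $\lambda2^{-i}(1+2^i+\log(1/\lambda))\leq3\lambda$.
Since $\log\log(1/\lambda)\geq1$, we conclude that $C(\cP_\lambda)\leq(2i+3)\lambda\leq8\lambda\log\log(1/\lambda)$.

\begin{thebibliography}{99}

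\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp. 2--14, 1972.

\bibitem{Marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp. 306--311, 1979.

\bibitem{JN} V.~Jog and C.~Nair, ``An information inequality for the BSSC channel,'' in \emph{Proc. Information Theory and Applications Workshop}, 2010.

\bibitem{GJNW} Y.~Geng, V.~Jog, C.~Nair, and Z.~V. Wang, ``An information inequality and evaluation of Marton's inner bound for binary input broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.

\bibitem{SW} I.~Savov and M.~M. Wilde, ``Classical codes for quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015, arXiv:1111.3645.

\bibitem{YHD} J.~Yard, P.~Hayden, and I.~Devetak, ``Quantum broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp. 7147--7162, 2011.

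\bibitem{GSE} S.~Guha, J.~H. Shapiro, and B.~I. Erkmen, ``Classical capacity of bosonic broadcast communication and a minimum output entropy conjecture,'' \emph{Phys. Rev. A}, vol.~76, 032303, 2007.

\bibitem{RSW} J.~Radhakrishnan, P.~Sen, and N.~Warsi, ``One-shot Marton inner bound for classical-quantum broadcast channel,'' 2014, arXiv:1410.3248.

\bibitem{HM} C.~Hirche and C.~Morgan, ``An improved rate region for the classical-quantum broadcast channel,'' 2015, arXiv:1501.07417.

\bibitem{Sen} P.~Sen, ``Inner bounds via simultaneous decoding in quantum network information theory,'' 2018, arXiv:1806.07276.

\bibitem{Beigi} S.~Beigi, ``On the optimality of time division for broadcast channels,'' 2016, arXiv:1605.08874.

\bibitem{HLL} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' 2026, arXiv:2608.19869.

\bibitem{SRS} G.~Smith, J.~M. Renes, and J.~A. Smolin, ``Structured codes improve the Bennett-Brassard-84 quantum key rate,'' \emph{Phys. Rev. Lett.}, vol.~100, 170502, 2008.

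\bibitem{TBR} A.~Tikku, M.~Berta, and J.~M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' 2020, arXiv:2002.06580.

\bibitem{HS} M.~Hayashi and F.~Salek, ``From symmetry to secrecy: Covariant classical--quantum wiretap channels,'' 2026, arXiv:2610.03580.

\bibitem{HRS} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``On contraction coefficients, partial orders and approximation of capacities for quantum channels,'' \emph{Quantum}, vol.~6, 862, 2022.

\bibitem{ZW} C.~Zhu and X.~Wang, ``Quantum incapacity from observable shadows,'' 2026, arXiv:2607.24693.

\bibitem{Hirche} C.~Hirche, ``Quantum estimation, channel orders, and private capacity,'' 2026, arXiv:2610.03706.

\bibitem{Renes} J.~M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp. 577--592, 2018.

\bibitem{Frenkel} P.~E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, 1102, 2023.

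\bibitem{Holevo} A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, pp. 269--273, 1998.

\bibitem{SchW} B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, pp. 131--138, 1997.

\bibitem{LR} A.~Lesniewski and M.~B. Ruskai, ``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces,'' \emph{J. Math. Phys.}, vol.~40, pp. 5702--5724, 1999.

\bibitem{HT} C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}, vol.~405, 208, 2024.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.

\bibitem{HN} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, pp. 1753--1768, 2003.

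\bibitem{Winter} A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, pp. 2481--2485, 1999.

\end{thebibliography}

\end{document}
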